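# The Limits of Horizon-free Reward-free Reinforcement Learning in Linear MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reward-free reinforcement learning in linear Markov decision processes (MDPs) with stationary transitions and total reward at most $1$. In tabular and linear mixture MDPs, a number of episodes polylogarithmic in the horizon $H$ is known to suffice. We show that this fails in linear MDPs. With four actions and dimension $d=\mathrm{poly}\log H$, every algorithm needs $2^{\Omega(\sqrt{\log H})}/\epsilon^2$ episodes for all $\epsilon\le 1/\mathrm{poly}\log H$. The bound holds even if the reward is announced before exploration and is paid only at the last step.

The obstruction disappears when rewards do not depend on the step. We give a polynomial-time algorithm, **C**locked **S**ampling + **P**ositive **P**lanning (CSPP), which explores for $\tilde O(d^5/\epsilon^2)$ episodes and then returns an $\epsilon$-optimal policy for every such reward.

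Both results grow out of the soft truncation of visit counts due to Zhang, Du and Ji (2020). We add three techniques: 1) soft truncation at many time scales, which creates exponentially many incomparable visit budgets in low dimension; 2) a clock inside a stationary MDP that turns a terminal reward into a prescribed schedule of payoffs; 3) a nonnegative low-rank model of the transitions, supported on the observed states.

## 1 Introduction

In reward-free reinforcement learning (RL), an agent explores an unknown environment without seeing rewards. It must then use its data to plan for any reward it is given (Jin et al., 2020a). One dataset thus serves many tasks.

A basic question is how the cost of exploration grows with the horizon $H$ when the total reward of an episode lies in $[0,1]$ (Jiang and Agarwal, 2018). A bound is called *horizon-free* if it is polylogarithmic in $H$. Zhang, Du and Ji (2020) proved a horizon-free bound for tabular MDPs with stationary transitions, allowing the reward to change from step to step. Zhang, Zhang and Gu (2023) proved one for linear mixture MDPs. In both settings the sample complexity may scale with the number of parameters of the transition kernel.

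Linear MDPs (Jin et al., 2020b) are the standard model in which this is not allowed. The kernel has rank $d$ but arbitrarily many parameters. The reward-free bounds of Wang et al. (2020b) and Wagenmaker et al. (2022) for this model are polynomial in $H$. On the other hand, Zhang et al. (2024) obtained horizon-free regret for a single reward that is the same at every step. These results leave open whether $\mathrm{poly}(d,\log H,1/\epsilon)$ episodes suffice for reward-free exploration in linear MDPs with stationary transitions.

### 1.1 Our Contribution

We show that the answer is no. Throughout, $\log$ has base $2$.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all sufficiently large $H$ and all $0<\epsilon\le(\log H)^{-C}$. There is a family of linear MDPs with stationary transitions, four actions and dimension $d\le(\log H)^C$. Its members share the features, the initial distribution and a reward that vanishes before step $H$. Any algorithm that knows these and returns an $\epsilon$-optimal policy with probability at least $1/2$ on every member needs at least*
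$$2^{\sqrt{\log H}/3}\big/\epsilon^2$$
*episodes. The same holds with the terminal reward replaced by a known reward satisfying $r_h\in[0,1/H]$ for all $h$.*

At $\epsilon=(\log H)^{-C}$, this exceeds every polynomial in $d$, $\log H$, $1/\epsilon$ and the number of actions. Since the reward is known, Theorem 1 also applies to ordinary reward-aware learning. In particular, stationarity of the reward cannot be dropped from the theorem of Zhang et al. (2024).

For stationary rewards the answer is yes.

**Theorem 2.** *For any $\epsilon,\delta\in(0,1)$, CSPP (Algorithm 1) explores for $\frac{d^5}{\epsilon^2}\,\mathrm{poly}\log\frac{dH}{\epsilon\delta}$ episodes. With probability $1-\delta$, it then returns an $\epsilon$-optimal policy for every stationary linear reward satisfying Assumption 2. Its running time is polynomial in $d$, $H$, $|\mathcal A|$, $1/\epsilon$ and $\log(1/\delta)$.*

The two theorems decide the question for both kinds of reward. They do not give the minimax rates. For step-dependent rewards, the gap between $2^{\Omega(\sqrt{\log H})}$ and $\mathrm{poly}(H)$ remains open, and we do not claim that $d^5$ is optimal.

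## 2 Related Work

| Work | Model | Rewards | Episodes | Horizon-free |
|---|---|---|---|---|
| Zhang, Du and Ji (2020) | Tabular | Reward-free | $\tilde O(S^2A/\epsilon^2)$ | Yes |
| Zhang, Zhang and Gu (2023) | Linear mixture | Reward-free | $\tilde O(d^2/\epsilon^2)$ | Yes |
| Wagenmaker et al. (2022) | Linear | Reward-free | $\tilde O(d^2\mathrm{poly}(H)/\epsilon^2)$ | No |
| Zhang et al. (2024) | Linear | One stationary reward | $\tilde O(d^{11}/\epsilon^2)$ | Yes |
| **Theorem 2** | Linear | Reward-free, stationary | $\tilde O(d^5/\epsilon^2)$ | Yes |
| **Theorem 1** | Linear | One known terminal reward | $\ge 2^{\sqrt{\log H}/3}/\epsilon^2$ | Impossible |

**Table 1:** Bounds for stationary transitions. $\tilde O$ hides logarithmic factors, including those in $H$. The fourth row is converted from a regret bound.

**Dependence on $H$.** Horizon-free bounds for tabular RL are due to Wang et al. (2020a) and Zhang, Ji and Du (2021). Later work removed even the logarithm (Li, Wang and Yang, 2021; Zhou et al., 2026). Zhou and Gu (2022) treated linear mixture MDPs.

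The closest work on linear MDPs is that of Zhang et al. (2024), whose algorithm is not computationally efficient. Zhao et al. (2026, Appendix D) give a recent account. From Zhang et al. (2024) we take the dyadic division of the horizon and the observation that low rank limits how fast the values of a stationary reward change.

**Tools from earlier work.** Truncated visit counts and soft truncation come from Zhang, Du and Ji (2020). Related absorbing-state constructions for linear MDPs appear in Cassel and Rosenberg (2024) and Moulin, Neu and Viano (2025). Weighting samples by inverse uncertainty follows He et al. (2022) and Zhou and Gu (2022), and is an online form of $\ell_1$ Lewis weights (Cohen and Peng, 2015).

Reading time from cycles of prime length goes back to Stockmeyer and Meyer (1973). Balaji et al. (2019) simulate computation by value iteration to prove computational hardness. The last step of our lower bound is the information inequality of Russo and Zou (2016).

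## 3 Preliminaries

**Notations.** Let $[n]=\{1,\dots,n\}$, $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$ and $[x]_0^1=\min\{1,\max\{0,x\}\}$. Unmarked norms are Euclidean or operator norms. The symbol $\lesssim$ hides absolute constants.

**Episodic linear MDPs.** An episode starts from a fixed distribution and lasts $H$ steps. The action set $\mathcal A$ is finite. A pair $z=(s,a)$ has next-state distribution $P_z$ at every step, and $P_zV=\int V\,dP_z$. We write $V_h^*,Q_h^*$ for the optimal values. Policies may depend on the history. A policy is $\epsilon$-optimal if its expected total reward is within $\epsilon$ of the optimum.

**Assumption 1 (Linear MDP).** *There are known features $\phi(z)\in\mathbb R^d$ with $\|\phi(z)\|\le1$ and an unknown $\mathbb R^d$-valued measure $\mu$ such that $P_z=\phi(z)^\top\mu$. The vector $\mu V=\int V\,d\mu$ has norm at most $\sqrt d$ whenever $|V|\le1$. Rewards have the form $r_h(z)=\phi(z)^\top\theta_h$ with $\|\theta_h\|\le\sqrt d$.*

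**Assumption 2 (Bounded total reward).** *Rewards are nonnegative, and $\sum_h r_h(s_h,a_h)\le1$ almost surely under every policy.*

A reward is *stationary* if $\theta_h$ does not depend on $h$.

**Reward-free RL.** The agent explores for $K$ episodes. It then receives a reward function and must output a policy without further interaction.

**Clocked policies and the dataset.** The following definitions are used only for Theorem 2. Let $g(c)=\lfloor\log c\rfloor$, $G=g(H)$ and
$$J(c)=\{c\}\cup\{2^g-1:1\le g\le g(c)\}.$$
A *clocked policy* keeps a clock, initially $H$. When the clock is $c\ge1$, it chooses an action and an index $c'\in J(c)$. The step has *level* $g(c')$, and the clock becomes $c'-1$. Once the clock is $0$, actions are arbitrary and are not recorded. An ordinary policy is a clocked policy that always chooses $c'=c$.

The dataset lists the recorded transitions $(s_i,a_i,y_i)$, $i\le T\le KH$, with features $\phi_i$, levels $g_i$ and next-state distributions $P_i$. Define
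$$\Lambda_g=I+\sum_{i:\,g_i\le g}\frac{\phi_i\phi_i^\top}{\sigma_i},\qquad u_i=\frac{\phi_i}{\sigma_i},$$
where $\sigma_i=\|\phi_i\|_{\Lambda_{g_i}^{-1}}$ is computed just before transition $i$ is inserted.

## 4 Technique Overview

Zhang, Du and Ji (2020) measure the data needed for a group of state-action pairs by its visit count, truncated at a budget $Z$. Logarithmically many budgets suffice. Tracking the counts would enlarge the state space, so they enforce each budget softly: every visit ends the episode with probability $1/Z$. We use this idea in both directions.

### 4.1 Lower Bound

#### 4.1.1 Hiding Many Parameters in Few Dimensions

Consider $B$ lotteries and $B$ kinds of ticket. Lottery $j$ produces ticket $k$ with probability
$$\eta(1\pm\alpha\xi_k)+\rho\,\Delta(j,k).$$
Here $\xi_k$ is an unknown sign, $\Delta$ is Hamming distance, and $\rho\gg\eta$. This kernel has rank $O(\log B)$. Yet $\xi_k$ is easy to measure only through lottery $k$, because the term $\rho\Delta$ masks it in every other lottery.

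This alone does not make planning hard. An agent that wants ticket $k$ would play some $j\ne k$, which produces that ticket far more often. We need a reason why it cannot do so.

#### 4.1.2 Soft Truncation at Many Time Scales

We give each lottery a budget at several time scales. To limit it to about $1/q$ plays in a window of length $L$, we let each play start a geometric delay of mean $L$ with probability $q$. This takes one state per scale.

Ticket $k$ is valuable only on a sparse schedule $\mathcal T_k$. The budgets of lottery $k$ fit this schedule. Every other lottery has a budget that is too small by a factor of about $B$ at some scale.

With $t$ scales there are $2^{t/2}$ mutually incomparable budget vectors, and the horizon is $B^{O(t)}$. Setting $B=2^{t/2}$ gives $B=2^{\Theta(\sqrt{\log H})}$.

#### 4.1.3 A Clock from a Terminal Reward

An agent that enters a cycle of length $p$ at step $h$ finishes at a position determined by $h\bmod p$. A terminal reward can therefore give the cycle a value that is any prescribed function of this residue. Maximizing over actions and averaging over transitions simulate Boolean gates, with a constant loss of amplitude per layer. The schedules have circuits of depth $O(\log\log H)$, so the total loss is polylogarithmic.### 4.2 Upper Bound

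For a parameter $\beta$, define the truncation probabilities
$$\kappa_g(z)=\min\{1,\,2\beta\|\phi(z)\|_{\Lambda_g^{-1}}\}.$$
With tabular features, $\|\phi(z)\|_{\Lambda_g^{-1}}$ plays the role of an inverse visit count. Write $\sum\kappa$ for the sum of $\kappa_g(z)$ over the recorded steps of an episode, each at its own level. The following condition bounds a truncated count.

**Condition 1.** *Every clocked policy satisfies $\mathbb E_\pi\min\{1,\sum\kappa\}\le\epsilon/4$.*

To plan under this condition, we need the estimated values to fluctuate little along every past trajectory. Exact value iteration for a stationary reward has this property. The proof uses monotonicity, which least squares does not preserve.

We therefore fit a nonnegative rank-$d$ kernel on the observed states, and use regression only to test it. Its rows may sum to slightly more than one. Soft truncation removes the excess.

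## 5 Construction, Algorithm and Proofs

We first state the main lemmas and deduce the theorems.

**Lemma 1.** *For $H,\epsilon$ and either type of reward in Theorem 1, there are $B\ge2^{\sqrt{\log H}/2-2}$ and MDPs $\{M_\xi:\xi\in\{\pm1\}^B\}$ of the form described there. There are also fixed statistics $A_1,\dots,A_B\in[-1,1]$ of a trajectory such that:*

1. *Every $\epsilon$-optimal policy of $M_\xi$ satisfies $\mathbb E\sum_k\xi_kA_k\ge B/64$.*
2. *If $\xi$ is uniform, its mutual information with any $n$ adaptively collected episodes is at most $n\epsilon^2\,\mathrm{poly}\log H$.*

**Proof of Theorem 1.** Draw $\xi$ uniformly. Run the algorithm for $K$ episodes and its output policy for one more. Let $Y=\sum_k\xi_kA_k$ on the last episode, and let $\mathcal I$ be the mutual information, in nats, between $\xi$ and the whole record.

The algorithm succeeds with probability at least $1/2$, so $\mathbb E|Y|\ge B/128$. If $\xi$ were independent of the record, we would have $\mathbb Ee^{\lambda|Y|}\le2e^{\lambda^2B/2}$. The Donsker–Varadhan inequality therefore gives
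$$\lambda B/128\le\mathcal I+\ln2+\lambda^2B/2.$$
Taking $\lambda=1/128$ yields $\mathcal I\ge2^{-15}B-\ln2$. By Lemma 1(2), $K+1\ge B/(\epsilon^2\,\mathrm{poly}\log H)$. This proves the theorem for large $H$. ∎

For Theorem 2, let $C_0,C_1,C_2$ be sufficiently large absolute constants, and set
$$\iota=C_0d^2(G+1)\log\frac{2dKH}{\delta},\qquad D=2d(G+1)\log(1+KH),\qquad \beta=C_2\big(\sqrt{\iota dK}+\iota D\big).$$

> **Algorithm 1: Clocked Sampling + Positive Planning**
>
> 1. Repeat $K$ times: call Algorithm 2 with $r=0$, run its policy for one episode, and record the transitions.
> 2. Given a stationary reward $r$, return the policy of Algorithm 2 on the final dataset.

**Lemma 2.** *With probability $1-\delta/2$, the following holds after every episode and for every nonnegative stationary linear reward $r$. Algorithm 2 runs in polynomial time and returns $V_H,\hat\pi$ such that, from every state $s$ and for every clocked policy $\pi$,*
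$$\mathbb E_\pi\min\Big\{1,\sum(r+\kappa/2)\Big\}\le V_H(s)\le\mathbb E_{\hat\pi}\sum r+4\,\mathbb E_{\hat\pi}\min\Big\{1,\sum\kappa\Big\}.\tag{1}$$
*The sums range over recorded steps.*

**Lemma 3.** *On the event of Lemma 2, except with probability $\delta/2$, the final dataset satisfies Condition 1 provided $K\ge96\beta D/\epsilon$.*

**Proof of Theorem 2.** Apply the left side of (1) to an optimal ordinary policy. By Assumption 2, $\mathbb EV_H(s_1)$ is at least the optimal value. The right side of (1) and Condition 1 then show that $\hat\pi$ is $\epsilon$-optimal. Since $\beta D=\tilde O(d^{5/2}\sqrt K+d^4)$, it suffices to take $K=\tilde O(d^5/\epsilon^2)$. ∎

### 5.1 Hard Instances: Proof of Lemma 1

**Parameters.** Set
$$m=\lfloor\sqrt{\log H}/2\rfloor-1,\qquad B=2^m,\qquad t=2m,\qquad N=B^{t+1}.$$
Index the coordinates of $\xi$ by
$$\mathcal K=\{(v,\mathbf 1-v):v\in\{0,1\}^m\}\subset\{0,1\}^t.$$
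Every label has exactly $m$ ones. The quantity $\Delta(j,k)=\sum_ij_i(1-k_i)$ is zero if $j=k$ and lies in $[1,m]$ otherwise. For $i\in[t]$, let
$$\eta=\frac1{16N},\qquad\rho=\frac{\eta B}{288m^2},\qquad q_i=\frac{B^{1-i}}{12m},\qquad L_i=B^{2i}.$$
For large $H$ we have $2\eta\le\rho\le1/2$.

**Schedules.** Write $h-1=\sum_lx_lB^l$ in base $B$. For $k=(v,\mathbf1-v)$, put $h\in\mathcal T_k$ if all of the following hold:

- the digit $x_{2t+2}$ has binary expansion $v$;
- $x_{2t+1}=0$, and $x_l=0$ for $l>2t+2$;
- for each $i\in[t]$, $x_{2i-1}=0$ if $k_i=1$, and $x_{2i}=0$ if $k_i=0$.

Each schedule has $N$ steps and lies in $[1,H/4]$. Distinct schedules are more than $BL_t$ apart.

An *$i$-window* is a block of $L_i$ consecutive steps that share the digits $x_l$ for $l\ge2i$. Counting free digits gives two facts.

- **(S1)** If $k_i=1$, every $i$-window contains at most $B^i$ steps of $\mathcal T_k$.
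- **(S2)** If $k_i=0$, then $\mathcal T_k$ meets exactly $B^{t-i}$ of the $i$-windows.

**Rewards.** Fix weights $\lambda_h\ge0$ that sum to one and vanish for $h\le H/2$. The reward is $r_h(s,a)=\lambda_hf_h(s)$ with $f_h\in[0,1]$, so Assumption 2 holds.

Taking $\lambda_H=1$ gives a terminal reward. Taking uniform weights on the second half and then halving all rewards gives $r_h\le1/H$. Halving only replaces $\epsilon$ by $2\epsilon$ below.

The *excess* of a value at step $h$ is that value minus $\frac12\sum_{h'\ge h}\lambda_{h'}$. The next lemma is proved in Appendix B.

**Lemma 4 (Clock).** *There is a closed set of $\mathrm{poly}\log H$ states with stationary transitions, at most two actions per state, and payoffs $f_h\in[0,1]$. It contains an absorbing state $s_{\rm end}$ with payoff $1/2$. There are distributions $\omega_k$ on this set and a number $\Gamma\ge1/\mathrm{poly}\log H$ with the following property. Take an action at step $h+1$ that has payoff $1/2$ and next-state distribution $\omega_k$. Its optimal excess equals $\Gamma$ if $h\in\mathcal T_k$, and is at most $0$ otherwise.*

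Set $\alpha=2^{11}\epsilon/\Gamma$. If $C$ is large enough, then $\alpha\le1/2$.

**Transitions.** Add $t$ delay states and the *hub* states $(j,y)\in\mathcal K\times(\mathcal K\cup\{\emptyset\})$. All have payoff $1/2$. We call $j$ the *offer* and $y$ the *ticket*. Let $\nu_y$ be uniform on $\{(j,y):j\in\mathcal K\}$.

The initial distribution is $\nu_\emptyset$. Delay state $i$ moves to $\nu_\emptyset$ with probability $1/L_i$ and otherwise stays. A hub state $(j,y)$ has four actions:

- *Wait* moves to $\nu_\emptyset$.
- *Cash* moves to $\omega_y$. It acts as *wait* if $y=\emptyset$.
- *Play* with sign $b\in\{\pm1\}$ has the transitions below.

| Destination | Probability |
|---|---|
| $s_{\rm end}$ | $\eta$ |
| delay state $i$, for each $i\in[t]$ | $j_iq_i$ |
| $\nu_k$, for each $k\in\mathcal K$ | $\eta(1+\alpha b\xi_k)+\rho\Delta(j,k)$ |
| $\nu_\emptyset$ | the remainder |

The remainder is at least $1-\eta-\frac1{12}-B(2\eta+\rho m)\ge\frac12$. At other states, duplicate actions to obtain four. Every transition into the hub draws a uniform offer. We may therefore regard the offers as i.i.d., one for each step, each hidden until its step.

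**Linearity.** Use three blocks of features.

1. For a play, the first block is $(1,b,j)$. The transition is linear in this vector, and each coefficient measure has total variation norm at most $1$.
2. Every other transition is a known mixture of $\nu_\emptyset$ and point masses outside the hub. The second block holds the mixture weights.
3. The third block is the indicator of the current state, with all hub states identified. Its coefficient measures are zero, and it makes the reward linear.

Unused blocks are zero. There are $d_0=\mathrm{poly}\log H$ coordinates, and the squared norm is at most $m+3$. Divide the features by $\sqrt{m+3}$, multiply the parameters by the same factor, and pad with zeros to dimension $(m+3)d_0$. Then Assumption 1 holds, with features independent of $\xi$.

A ticket $k$ held at step $h+1$ is *valid* if $h\in\mathcal T_k$. The agent *wins* if it cashes a valid ticket. By Lemma 4, the excess of any policy is at most $\Gamma\Pr(\text{win})$. Equality holds if it cashes only valid tickets and acts optimally afterwards.

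A play at a step of $\mathcal T_k$ is *matched* if the offer is $k$. A matched play is *wrong* if its sign is $-\xi_k$. Let $S$ and $W$ be the expected numbers of matched and wrong plays. There are $BN$ scheduled steps and offers are uniform, so $S\le N$.

**Step 1: unmatched plays earn little.** Start from $\nu_\emptyset$ at any step and follow any policy. A play with $j_i=1$ starts a delay of length at least $L_i$ with probability at least $q_i(1-1/L_i)^{L_i-1}\ge q_i/3$. This can happen at most once in an $i$-window. Hence each $i$-window contains at most $3/q_i$ such plays in expectation. By (S2),
$$\mathbb E\sum_k\sum_{\text{plays on }\mathcal T_k}\Delta(j,k)\le\sum_k\sum_{i:\,k_i=0}B^{t-i}\frac3{q_i}=\frac{36m^2N}{B}.$$
A play on $\mathcal T_k$ produces a valid ticket with probability at most $2\eta\,\mathbb I[j=k]+2\rho\Delta(j,k)$. Therefore
$$\Pr(\text{win})\le2\eta S+\frac1{64}\le\frac12.\tag{2}$$

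**Step 2: matched plays earn a constant.** Consider the policy that cashes a valid ticket if it has one, otherwise makes a matched play with the correct sign if it can, and otherwise waits.

Suppose a play on $\mathcal T_k$ starts delay $i$. Then $k_i=1$. By (S1) and the separation of the schedules, the expected number of scheduled steps spent in this delay is at most
$$B^i\Big(1+\sum_{n\ge0}e^{-n}\Big)+BNe^{-B}\le3B^i.$$
Each play thus loses at most $\sum_i3k_iq_iB^i=B/4$ scheduled steps to delays in expectation.

The probability that some play leads to $s_{\rm end}$ or to a valid ticket is at most $3\eta S\le3/16$. So the expected number of scheduled steps spent in the hub without a valid ticket is at least
$$BN\Big(1-\frac14-\frac3{16}\Big)\ge\frac{BN}2.$$
Each such step has a matching offer with probability $1/B$. Hence $S\ge N/2$ and $\Pr(\text{win})\ge\eta S\ge1/32$. The optimal excess is therefore at least $\Gamma/32$.

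**Step 3: near-optimal policies reveal $\xi$.** Fix an $\epsilon$-optimal policy. Since $\epsilon\le\Gamma/128$, Step 2 gives $\Pr(\text{win})\ge3/128$. Then (2) gives $S\ge N/16$.

Let $h\in\mathcal T_k$. At step $h+1$, any ticket other than $k$ has the same optimal value as no ticket. By (2), ticket $k$ is worth at least $\Gamma/2$ more, on average over the offer. A wrong play therefore has $Q_h^*$-value at least $\eta\alpha\Gamma$ below the correct one. Suboptimality equals $\mathbb E\sum_h(V_h^*(s_h)-Q_h^*(s_h,a_h))$, so
$$W\le\frac{\epsilon}{\eta\alpha\Gamma}=\frac N{128}.$$

Put $Z=N/B$. Define $A_k$ as the sum of the signs of the first $2Z$ matched plays on $\mathcal T_k$ (all of them if there are fewer), divided by $2Z$. The number of matched plays on $\mathcal T_k$ is bounded by a variable $X\sim\mathrm{Bin}(N,1/B)$, and
$$\mathbb E(X-2Z)_+\le\frac{\mathrm{Var}(X)}{4Z}\le\frac14.$$
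Since $B/4\le N/64$, we obtain
$$\mathbb E\sum_k\xi_kA_k\ge\frac{S-B/4-2W}{2Z}\ge\frac{N/32}{2Z}=\frac B{64}.$$
This proves part (1).

**Step 4: an episode carries little information.** Flipping $\xi_k$ affects only plays. It moves probability $2\eta\alpha$ between $\nu_k$ and $\nu_\emptyset$. The mass on $\nu_k$ is at least $\eta/2$ if $j=k$, and at least $\rho$ otherwise. The mass on $\nu_\emptyset$ is at least $1/2\ge\rho$.

Bound KL divergence by $\chi^2$ divergence. For one play, the sum over $k$ of the KL divergences is at most
$$\sum_k4\eta^2\alpha^2\Big(\frac{2\,\mathbb I[j=k]}\eta+\frac2\rho\Big)=8\eta\alpha^2(1+288m^2).$$
Each play leads to $s_{\rm end}$ with probability $\eta$, so an episode has at most $1/\eta$ plays in expectation.

Let $\mathbb P_\xi$ be the law of the record $\mathcal R$ of $n$ episodes, and let $\xi^{\oplus k}$ be $\xi$ with coordinate $k$ flipped. Independence of the signs, convexity and the chain rule give
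$$I(\xi;\mathcal R)\le\sum_kI(\xi_k;\mathcal R\mid\xi_{-k})\le\mathbb E_\xi\sum_k\mathrm{KL}(\mathbb P_\xi\|\mathbb P_{\xi^{\oplus k}})\le8n\alpha^2(1+288m^2).$$
Since $\alpha\le\epsilon\,\mathrm{poly}\log H$, part (2) follows. ∎

### 5.2 Sampling Phase: Proof of Lemma 3

Let $\bar\sigma_i$ be $\|\phi_i\|_{\Lambda_{g_i}^{-1}}$ evaluated at the start of the episode containing transition $i$.

**Lemma 5.** *At all times, $\|\Lambda_G\|\le(1+KH)^2$ and*
$$\sum_i\sigma_i\le D,\qquad\sum_{\rm episodes}\min\Big\{1,\sum_{i\in\text{episode}}\bar\sigma_i\Big\}\le D.$$
*Moreover, $\|u_i\|_{\Lambda_g^{-1}}\le1$ for $g\ge g_i$, and for every $x$,*
$$\|x\|_{\Lambda_g}\le\|x\|+\sum_{g_i\le g}|\phi_i^\top x|.\tag{3}$$

**Proof.** An insertion adds a matrix of norm $\|\phi_i\|^2/\sigma_i\le\|\Lambda_G\|^{1/2}$. Thus $\|\Lambda_G\|^{1/2}$ grows by at most $1/2$ per step.

Inserting transition $i$ multiplies $\det\Lambda_{g_i}$ by $1+\sigma_i$. Since $\sigma_i\le1$, we have $\sigma_i\le\log(1+\sigma_i)$. Summing over each level gives $\sum_i\sigma_i\le D$.

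Levels never increase within an episode, so $\Lambda_g$ is unchanged until the first step of level $g$. Let $R$ be the ratio of its current determinant to that at the start of the episode. The current matrix is at most $R$ times the initial one, so $\sigma_i\ge\bar\sigma_i/\sqrt R$. An insertion at level $g$ changes $R$ to $R(1+\sigma_i)\ge R+\bar\sigma_i$. Now use $\min\{1,x\}\le\log(1+x)$ and sum over levels and episodes.

The bound on $u_i$ holds because the matrices only increase. Finally, (3) follows by taking the $\Lambda_g^{-1}$-norm of $\Lambda_gx=x+\sum_{g_i\le g}u_i\phi_i^\top x$. ∎

Let $X_n$ be the realized value of $\min\{1,\sum\kappa\}$ in episode $n$, with $\kappa$ computed at the start of that episode. Lemma 5 gives $\sum_nX_n\le2\beta D$. By Azuma's inequality, except with probability $\delta/2$,
$$\sum_n\mathbb E[X_n\mid\text{past}]\le3\beta D.$$

Let $U$ be the supremum over clocked policies of $\mathbb E_\pi\min\{1,\sum\kappa\}$ for the final dataset. The functions $\kappa_g$ decrease as data are added. Applying (1) with $r=0$ before episode $n$ therefore gives $U/2\le4\,\mathbb E[X_n\mid\text{past}]$. Averaging over $n$ yields $U\le24\beta D/K\le\epsilon/4$. ∎

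### 5.3 Planning Phase: Proof of Lemma 2

For a function $V$ with values in $[0,1]$, define
$$\hat w_g(V)=\Lambda_g^{-1}\sum_{g_i\le g}u_iV(y_i),\qquad E_g(V)=\sum_{g_i\le g}\big(V(y_i)-V(s_i)\big)^2,\qquad\tau_g(V)=\sqrt{\iota E_g(V)}+\iota.$$
Let $\mathcal X$ be the set of states in the dataset. For $M=(M_1,\dots,M_T)$ with $M_i\in\mathbb R^d$, write $MV=\sum_iM_iV(y_i)$. The nonnegative models form the polytope
$$\mathcal P=\{M:\ \|M_i\|_\infty\le2\ \text{ and }\ \phi(z)^\top M_i\ge0\ \text{ for all }i\text{ and }z\in\mathcal X\times\mathcal A\}.$$

> **Algorithm 2: Positive Planning**
>
> Start with $M=0$ and $V_0=0$.
>
> 1. For $c=1,\dots,H$, set $w_c=MV_{c-1}$ and
> $$Q_c=\min\big\{1,\ (1-\kappa_{g(c)})\,[r+\phi^\top w_c]_0^1+2\kappa_{g(c)}\big\},\qquad V_c(s)=\max_{c'\in J(c),\,a}Q_{c'}(s,a).$$
> 2. For $(V,g)=(\mathbf1,G)$ and each $(V,g)=(V_{c-1},g(c))$, let $e=MV-\hat w_g(V)$. Test whether $\|e\|_{\Lambda_g}\le2C_1\tau_g(V)$.
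> 3. If a test fails, put $x=\Lambda_ge/\|e\|_{\Lambda_g}$. Replace $M$ by its Euclidean projection onto
> $$\{M'\in\mathcal P:x^\top(M'V-\hat w_g(V))\le C_1\tau_g(V)\}$$
> and return to line 1. Abort if this set is empty or more than $4(1+KH)^4$ projections have been made.
> 4. Return $V_H$ and the clocked policy that chooses the maximizing $(c',a)$.

The subscript of $V_c$ is the clock. Each projection is a convex quadratic program of polynomial size. Running times are in the usual model with exact arithmetic and polynomial-time convex programming.

Let $\mathcal V$ contain $0$, $\mathbf1$, and all maxima of at most $G+1$ functions of the form
$$s\mapsto\max_a\min\{1,(1-\kappa)[\phi^\top v]_0^1+2\kappa\},\qquad\kappa=\min\{1,\|\Xi\phi\|\},$$
where $\phi=\phi(s,a)$, $\|v\|\le3\sqrt d\,KH$, and $\Xi$ is a $d\times d$ matrix with $\|\Xi\|\le2\beta$. Every function tested by Algorithm 2 lies in $\mathcal V$. The next lemma is proved in Appendix C.

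**Lemma 6.** *With probability $1-\delta/2$, after every episode there is $M^\circ\in\mathcal P$ such that, for all $V\in\mathcal V$ and $g\le G$,*
$$\|\hat w_g(V)-\mu V\|_{\Lambda_g}\le C_1\tau_g(V),\qquad\|M^\circ V-\hat w_g(V)\|_{\Lambda_g}\le C_1\tau_g(V),\tag{4}$$
$$\Big|\sum_{g_i\le g}(1-V(s_i))(V(y_i)-P_iV)\Big|\le C_1\tau_g(V).\tag{5}$$

We work on this event.

**Termination.** Every set in line 3 contains $M^\circ$. Since $\|x\|\le1+KH$ and $C_1\tau_g\ge1$, a projection moves $M$ by at least $(1+KH)^{-3/2}$. It therefore decreases the squared distance to $M^\circ$ by at least $(1+KH)^{-3}$. That squared distance starts at no more than $4KH$, because the model constructed in Appendix C has $\|M_i^\circ\|\le2$. So the algorithm reaches line 4. At that point, with $g=g(c)$,
$$\|w_c-\mu V_{c-1}\|_{\Lambda_g}\le3C_1\tau_g(V_{c-1}),\qquad\|M\mathbf1-\mu\mathbf1\|_{\Lambda_G}\le3C_1\iota\le\beta.\tag{6}$$

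**The values change slowly.** Put $\tilde\phi=(1-\kappa_G)\phi$. By (6), $\tilde\phi(z)^\top M\mathbf1\le1$. Thus $(\tilde\phi(z)^\top M_i)_i$ is a sub-probability vector for each $z\in\mathcal X\times\mathcal A$.

We have $V_c\ge V_{c-1}$ on $\mathcal X$. This is clear for $c=1$. If $c\ge2$ is a power of two, it follows from $J(c-1)\subset J(c)$. Otherwise it follows by induction from the nonnegativity of $M$. Define
$$\delta_c=\max_{\mathcal X}(V_c-V_{c-1}),\qquad e_c=\max_{z\in\mathcal X\times\mathcal A}\tilde\phi(z)^\top(w_{c+1}-w_c).$$
The update in line 1 is nondecreasing in $\kappa$, and $\kappa_g$ is nonincreasing in $g$. Also $J(c+1)\subset J(c)\cup\{c+1\}$. Hence
$$\delta_{c+1}\le e_c\le\delta_c.$$

Choose a maximum-volume basis $\tilde\phi(z_l)$ of the span of these features. By Cramer's rule, every $\tilde\phi(z)$ is a combination of this basis with coefficients in $[-1,1]$. All increments are nonnegative, so
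$$e_c\le\sum_l\tilde\phi(z_l)^\top(w_{c+1}-w_c).$$
Telescoping gives $\sum_ce_c\le d$. Since $\delta_1\le1$ and $\delta_c$ is nonincreasing,
$$\delta_c\le(d+1)/c.\tag{7}$$

**The values fluctuate little on the data.** Fix $c$, and write $V=V_{c-1}$, $g=g(c)$ and $\tau=\tau_g(V)$. For $g_i\le g$, we use (6), (7) and $r\ge0$ to get
$$P_iV\le Q_c(s_i,a_i)+3C_1\tau\sigma_i\le V(s_i)+\frac{d+1}c+3C_1\tau\sigma_i.$$
In each episode, the transitions with $g_i\le g$ are consecutive and number at most $2c$. Sum over them the identity
$$(V(y)-V(s))^2=(1-V(y))^2-(1-V(s))^2+2(1-V(s))(V(y)-V(s)).$$
The first two terms telescope. By (5) and Lemma 5,
$$E_g(V)\le K+4(d+1)K+2C_1\tau+6C_1\tau D.$$
Substituting $\tau=\sqrt{\iota E_g(V)}+\iota$ and solving gives $\tau\lesssim\sqrt{\iota dK}+\iota D$. Thus $3C_1\tau\le\beta$ when $C_2$ is large enough.

**Conclusion.** Write $\kappa=\kappa_{g(c)}(z)$. By (6), $|\phi(z)^\top w_c-P_zV_{c-1}|\le\kappa/2$ whenever $\kappa<1$. If $\kappa=1$, then $Q_c(z)=1$. So for every pair $z$, observed or not,
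$$\min\{1,\ r(z)+P_zV_{c-1}+\kappa/2\}\le Q_c(z)\le r(z)+P_zV_{c-1}+3\kappa.$$
The lower bound gives the left side of (1), by induction on the clock and Jensen's inequality.

For the right side, follow $\hat\pi$ and stop at the first step at which the cumulative $\kappa$, including that step, reaches $1$. Telescope the upper bound over the earlier steps and bound the remaining value by $1$. The accumulated error is at most $3\min\{1,\sum\kappa\}$. The probability of stopping is at most $\mathbb E_{\hat\pi}\min\{1,\sum\kappa\}$. This proves (1). ∎

## Appendix

**Organization.** Appendix A states two standard tools. Appendices B and C prove Lemmas 4 and 6.

## A Technical Lemmas

**Lemma 7 (Beame, Cook and Hoover, 1986; Hesse, Allender and Barrington, 2002).** *There is a Boolean circuit of fan-in two, size $\mathrm{poly}(n)$ and depth $O(\log n)$ that computes the binary expansion of any integer in $[0,2^n)$ from the binary expansions of its residues modulo the first $n$ primes.*

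**Lemma 8 (Uniform Freedman inequality).** *Let $y_1,\dots,y_n$ be adapted, with conditional laws $P_i$. Let $F_{\vartheta,i}$ be predictable functions with values in $[-1,1]$. Suppose they are $R$-Lipschitz in $\vartheta$, which ranges over a subset of the ball of radius $R\ge2$ in $\mathbb R^p$. Let $\iota$ be at least a sufficiently large constant times $p\log(Rn/\delta)$. With probability $1-\delta$, for all $\vartheta$ and $T\le n$,*
$$\Big|\sum_{i\le T}\big(F_{\vartheta,i}(y_i)-P_iF_{\vartheta,i}\big)\Big|\le\sqrt{\iota\sum_{i\le T}P_iF_{\vartheta,i}^2}+\iota.$$
*On the same event, $\iota+\sum_{i\le T}F_{\vartheta,i}(y_i)^2$ and $\iota+\sum_{i\le T}P_iF_{\vartheta,i}^2$ are within a factor of four.*

**Proof.** Apply the inequality of Freedman (1975), with a union bound over $T$, dyadic variance ranges and a $(Rn)^{-2}$-net of parameters. This gives the first claim. Applying it to $F^2$ and using $F^4\le F^2$ gives the second. ∎

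## B Missing Proof in Section 5.1

### B.1 Proof of Lemma 4

For $i\in[t]$, let $\chi_i(h)=1$ if $h\in\mathcal T_k$ for some $k$ with $k_i=1$, and let $\chi_i(h)=0$ otherwise. From the binary expansion of $h-1$, these predicates are computed by testing whether specified groups of bits vanish.

By Lemma 7, they are computed for all $h\in[H]$ from the residues of $h-1$ by a circuit of size $\mathrm{poly}\log H$ and depth $\ell_*=O(\log\log H)$. Push negations to the inputs and pad the circuit. We may then assume:

- each node in layer $0$ is a periodic Boolean function of $h$, with period $\mathrm{poly}\log H$;
- each node in layer $\ell\ge1$ is an AND or OR of two nodes in layer $\ell-1$;
- the outputs $\chi_i$ lie in layer $\ell_*$.

Let $\gamma_\ell=3^{-\ell}/2$. Create absorbing states $s_{\rm end}$ and $s_{\rm null}$, with payoffs $1/2$ and $0$.

For an input node $\chi$ of period $p$, create a cycle of states $x\in\mathbb Z_p$ with transitions $x\to x+1$. Identify the node with position $0$, and set
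$$f_{h'}(x)=\tfrac12+\tfrac12\chi(h'-x-2-\ell_*).$$
An agent entering at step $h+2+\ell_*$ has payoff $\frac12+\gamma_0\chi(h)$ from then on.

Each gate in layer $\ell\ge1$ is a state with payoff $1/2$ and two actions. Unassigned probability goes to $s_{\rm end}$.

- An OR gate chooses one input and moves to it with probability $1/3$.
- An AND gate either moves to $s_{\rm end}$, or moves to each input with probability $1/3$ and to $s_{\rm null}$ with probability $2\gamma_\ell$.

Fix $h$. Let $R_{h'}=\sum_{n\ge h'}\lambda_n$ and $R=R_{h+2+\ell_*}$, with all values zero after step $H$. We claim that a node $\chi$ in layer $\ell$, visited at step $h'=h+2+\ell_*-\ell$, has optimal excess at most $R\gamma_\ell\chi(h)$. We also claim equality for $h\le H/4$, in which case $R=1$.

This holds for inputs. An OR gate takes one third of the larger excess of its inputs. An AND gate with input bits $b,b'$ has excess at most
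$$\max\{0,\ R\gamma_\ell(b+b')-R_{h'+1}\gamma_\ell\}\le R\gamma_\ell\,bb',$$
because $R_{h'+1}\ge R$. For $h\le H/4$, both weights are $1$ and equality holds. The claim follows by induction.

Put $\gamma=\gamma_{\ell_*}$. Let $\omega_k$ give probability $1/t$ to each output $\chi_i$ with $k_i=1$, probability $2\gamma(m-1)/t$ to $s_{\rm null}$, and the rest to $s_{\rm end}$. Moving to $\omega_k$ from step $h+1$ has optimal excess at most
$$\frac{R\gamma}t\Big(\sum_ik_i\chi_i(h)-(m-1)\Big),$$
with equality for $h\le H/4$. The sum equals $m$ if $h\in\mathcal T_k$ and is at most $m-1$ otherwise. The lemma holds with $\Gamma=\gamma/t\ge1/\mathrm{poly}\log H$. ∎

## C Missing Proof in Section 5.3

### C.1 Proof of Lemma 6

**A density for $\mu$.** Let $\nu_0=\sum_l|\mu_l|$, the sum of the variation measures of the coordinates. Its mass is at most $d^{3/2}\le\iota$. Let $\psi_0=d\mu/d\nu_0$. After setting $\psi_0=0$ on a null set, we have $\|\psi_0(y)\|\le1$ and $\phi(z)^\top\psi_0(y)\ge0$ for all $z,y$. A single null set suffices because the set of features is separable. Define
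$$\psi_\Phi(y)=\frac{\psi_0(y)}{1+|\Phi^\top\psi_0(y)|}.$$

**Concentration.** Apply Lemma 8, for each $g$, to the following two families:

1. $\mathbb I[g_i\le g]\,\varphi_i\,(V(y)-V(s_i))$, where $\varphi_i$ is $1$, or $1-V(s_i)$, or $x^\top u_i$ clipped to $[-1,1]$;
2. $(V(y)x-x')^\top\psi_\Phi(y)$, clipped to $[-1,1]$.

Here $V\in\mathcal V$, and $x,x',\Phi$ have norm at most $1+KH$. There are $O(d^2(G+1))$ parameters, with polynomially bounded ranges and Lipschitz constants. Our choice of $\iota$ makes all conclusions hold with probability $1-\delta/2$. Clipping is inactive in every use below.

The first family gives (5) and
$$\sum_{g_i\le g}P_i(V-V(s_i))^2\lesssim E_g(V)+\iota.\tag{8}$$
We also have
$$\Lambda_g(\hat w_g(V)-\mu V)=\sum_{g_i\le g}u_i(V(y_i)-P_iV)-\mu V.$$
Testing against all $x$ with $\|x\|_{\Lambda_g}\le1$ gives $\|\hat w_g(V)-\mu V\|_{\Lambda_g}\lesssim\tau_g(V)$. It remains to find $M^\circ\in\mathcal P$ with $\|M^\circ V-\mu V\|_{\Lambda_g}\lesssim\tau_g(V)$.

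**The model.** Take $\Phi=\sum_i\phi_i$, and write $\psi=\psi_\Phi$, $\psi_i=\psi(y_i)$ and $\nu=\nu_0+\sum_iP_i$. Then
$$d\mu=\psi\,d\nu,\qquad\|\psi(y)\|+\sum_i\phi_i^\top\psi(y)\le1.\tag{9}$$
By (3), $\|\psi(y)\|_{\Lambda_G}\le1$.

Let $\zeta=\sum_i\psi_i-\mu\mathbf1$. Apply the second family with $V=\mathbf1$, $x'=0$ and $\|x\|_{\Lambda_G^{-1}}=1$. By homogeneity, there is $\iota'\lesssim\iota$ such that for all $x$,
$$(x^\top\zeta)^2\le\iota'\,x^\top\Sigma x,\qquad\Sigma=\sum_i\psi_i\psi_i^\top+\iota'\Lambda_G^{-1}.$$
Set $x_0=\Sigma^{-1}\zeta$. Then $x_0^\top\Sigma x_0\le\iota'$, so
$$\sum_i(x_0^\top\psi_i)^2\le\iota',\qquad\|x_0\|_{\Lambda_G^{-1}}\le1,\qquad|x_0^\top\psi_i|\le1.\tag{10}$$
Define $M_i^\circ=(1-x_0^\top\psi_i)\psi_i$. Then $\|M_i^\circ\|\le2$, $M^\circ\in\mathcal P$, and
$$\|M^\circ\mathbf1-\mu\mathbf1\|_{\Lambda_G}=\|\iota'\Lambda_G^{-1}x_0\|_{\Lambda_G}\le\iota'.\tag{11}$$

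**Accuracy.** Fix $V$ and $g$. Define
$$\Pi=\Lambda_g^{-1}\sum_{g_i\le g}V(s_i)u_i\phi_i^\top,\qquad F(y)=V(y)\psi(y)-\Pi\psi(y).$$
Since $0\preceq\Lambda_g\Pi\preceq\Lambda_g$, the matrix $\Pi$ does not increase the $\Lambda_g$-norm. Moreover,
$$\Lambda_gF(y)=V(y)\psi(y)+\sum_{g_i\le g}u_i\,\phi_i^\top\psi(y)\,(V(y)-V(s_i)).$$
By (9) and Cauchy–Schwarz,
$$\|F(y)\|_{\Lambda_g}^2\le\|\psi(y)\|+\sum_{g_i\le g}\phi_i^\top\psi(y)\,(V(y)-V(s_i))^2\le1.$$
Integrating against $\nu$ and using (8) gives
$$\sum_iP_i\|F\|_{\Lambda_g}^2\lesssim E_g(V)+\iota.\tag{12}$$

Finally, decompose
$$M^\circ V-\mu V=\sum_i\big(F(y_i)-P_iF\big)-\int F\,d\nu_0-\sum_i(x_0^\top\psi_i)F(y_i)+\Pi(M^\circ\mathbf1-\mu\mathbf1).$$
Test against any $x$ with $\|x\|_{\Lambda_g^{-1}}\le1$. The function $x^\top F$ belongs to the second family, with $x'=\Pi^\top x$. The four terms are bounded as follows.

- The first is $O(\tau_g(V))$ by Lemma 8 and (12).
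- The second is at most $\iota$.
- The third is $O(\tau_g(V))$ by Cauchy–Schwarz, (10), (12) and the second claim of Lemma 8.
- The fourth is at most $\iota'$ by (11).

Hence $\|M^\circ V-\mu V\|_{\Lambda_g}\lesssim\tau_g(V)$, and (4) follows from the triangle inequality. ∎
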